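\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\RS}{\mathrm{RS}}
\newcommand{\ES}{\mathrm{ES}}
\newcommand{\be}{\mathbf{e}}

\title{Decidability and Complexity of Nonblocking Supervisor Synthesis\\ under Output-symbol Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The supervisor of a discrete-event system reads a log that is corrupted by an unknown one of $M$ adversaries. Adversary $i$ may insert and erase the symbols of a set $\alpha_i$ anywhere in the log. Wakaiki, Tabuada, and Hespanha characterized the languages that can be enforced exactly in this model. We study the synthesis problem: given a finite plant and a regular specification, is some supervisor safe and nonblocking under every attack? We classify this problem for every fixed family of sets $\alpha_i$, allowing instances to contain additional symbols that cannot be attacked. Discard the sets that are not maximal. If, for each $i$, the unions $\alpha_i\cup\alpha_j$ form a chain, then finite-state supervisors suffice and the problem is $d$-EXPTIME-complete, where $d$ is the number of sets in the longest of these chains. For every other family the problem is $\Sigma^1_1$-complete, and it remains undecidable for finite-state supervisors. Thus synthesis is decidable against two adversaries, but not against one corrupted sensor out of three. If the closed-loop language must also be independent of the attack, the problem is decidable exactly when some union $\alpha_i\cup\alpha_j$ contains all the symbols that can be attacked.
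\end{abstract}

\section{Introduction}

A \emph{supervisor} for a \emph{discrete-event system} (DES) observes a string of output symbols and disables events so as to keep the system within a specification \cite{RW,CL}. The theory has two basic problems. The first is to test whether a given language can be enforced exactly. The second arises when this test fails: one must find some behavior that can be enforced, is safe, and is \emph{nonblocking}, in the sense that the system can always complete its task. For a single supervisor with reliable sensors both problems are decidable \cite{AVW,YooL,YinL}.

Motivated by computer security, Wakaiki, Tabuada, and Hespanha \cite{WTH} let the supervisor face one of $M$ adversaries without knowing which. In their \emph{output-symbol attacks}, adversary $i$ controls the sensors that write the symbols in a set $\alpha_i$, and can add or delete such symbols anywhere in the log. They solved the first problem completely. A language can be enforced if and only if it is controllable and stays observable when the symbols of any two adversaries are removed. A supervisor is then assembled from $M^2$ classical ones, so the cost of not knowing the adversary is polynomial in $M$.

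This paper treats the second problem. We ask for a supervisor that is safe and nonblocking whatever the adversary does, and we determine the complexity of this problem for every fixed family $\alpha_1,\dots,\alpha_M$ (Section~\ref{se:problem}). The plant is finite, the specification is regular, and the log may also contain \emph{trusted} symbols that belong to no $\alpha_i$. We may assume that no $\alpha_i$ contains another. The answer depends on triples of adversaries. Say that $i,j,k$ form a \emph{fork} if neither of $\alpha_i\cup\alpha_j$ and $\alpha_i\cup\alpha_k$ contains the other.

When there is no fork, we give a complete synthesis procedure that returns a finite-state supervisor (Section~\ref{se:design}). This covers any two adversaries, and any number of sensors of which only an unknown one is guaranteed to be intact. The running time is a tower of exponentials whose height $d$ can be read off the family, and we prove a matching hardness result. The height can be as large as $M$.

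When there is a fork, no algorithm decides whether a supervisor exists, or whether a finite-state one does (Section~\ref{se:lower}). This includes the standard threat model in which any $s$ of $n$ sensors may be corrupted, for all $1\le s\le n-2$. The reason is that a single supervisor who does not know its opponent can be forced to act as a team whose members cannot communicate.

Finally, we consider the stricter requirement of \cite{WTH} that the attack have no effect on the closed-loop language (Section~\ref{se:exact}). Synthesis is then decidable exactly when two adversaries together control all vulnerable symbols, in which case these symbols can be ignored. This second classification also holds for adversaries who cannot alter old log entries.

Several complete synthesis methods are known for attackers who edit sensor readings as they are produced. Meira-G\'oes, Lafortune, and Marchand \cite{MLM} treat safety, and Su \cite{Su} treats nonblocking supervision against attackers who must remain covert. Attacks described by transducers are studied in \cite{WBSP}, and deterministic and nonblocking supervisors under attack in \cite{LWCY}. We know of no earlier decision procedure or undecidability result for nonblocking synthesis in the multi-adversary model of \cite{WTH}.

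Undecidability is familiar when there are \emph{several} controllers \cite{PR,PnR,Thistle,Tripakis,LSS}, and we borrow from that theory. Towers of exponentials for players with nested information are due to Peterson and Reif \cite{PR}. The elimination of such players by tree automata is due to Pnueli and Rosner \cite{PnR} and Kupferman and Vardi \cite{KV}. Our use of the word ``fork'' follows Finkbeiner and Schewe \cite{FS}. The new steps are the decomposition of one attacked supervisor along a tree of subalphabets, and the converse construction that turns one attacked supervisor into a team.

\section{Background on supervisory control, tree automata, and tilings}\label{se:background}

A \emph{plant} is a finite deterministic automaton $G=(X,\Sigma,\xi,x_0,X_m)$ with a partial transition function $\xi$ and marked states $X_m$. We write $L$ for the set of strings $w$ such that $x(w):=\xi(x_0,w)$ is defined, and $L_m$ for the set of those with $x(w)\in X_m$. The events are partitioned into controllable and uncontrollable ones, $\Sigma=\Sigma_c\cup\Sigma_{uc}$. The set of \emph{control patterns} is $\Gamma:=\{\gamma:\Sigma_{uc}\subseteq\gamma\subseteq\Sigma\}$. An \emph{observation map} $P:\Sigma\to\Delta\cup\{\epsilon\}$ is extended to strings letter by letter.

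A prefix-closed language $N\subseteq L$ is \emph{controllable} if $N\Sigma_{uc}\cap L\subseteq N$. It is \emph{$P$-observable} if
\[
w\sigma\in N,\quad w'\in N,\quad w'\sigma\in L,\quad P(w)=P(w')\quad\Longrightarrow\quad w'\sigma\in N .
\]
For $b\subseteq\Delta$, the projection $\pi_b:\Delta^*\to b^*$ erases the symbols outside $b$. A function on strings is \emph{finite-state} if a Moore machine computes it. We put $\exp_0(n):=n$ and $\exp_{h+1}(n):=2^{\exp_h(n)}$. The class $d$-EXPTIME consists of the problems decidable in time $\exp_d(n^{O(1)})$.

\medskip

A \emph{tree} is a map from $b^*$ to a finite set of labels. An \emph{alternating parity automaton} on trees assigns to each state and label a positive Boolean combination of pairs $(\delta,q)$ with $\delta\in b\cup\{\epsilon\}$. Such a pair sends a copy in state $q$ from the current node $z$ to the node $z\delta$. We use the following facts.
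\begin{itemize}
\item[(T1)] An alternating automaton with $n$ states has an equivalent nondeterministic parity automaton with $2^{n^{O(1)}}$ states. The latter can be constructed, and tested for emptiness, in time polynomial in the size of the former and in $2^{(n+|b|)^{O(1)}}$ \cite{MS,Vardi}. In particular, when labels are tuples, the projection of the accepted trees onto a component is recognized with $2^{n^{O(1)}}$ states.
\item[(T2)] An automaton that accepts some tree accepts a finite-state tree, which can be computed \cite{Rabin}.
\end{itemize}

A \emph{tile system} is a finite set $\Theta$ with two relations $H,V\subseteq\Theta^2$. A \emph{tiling} is a map $T:\mathbb N^2\to\Theta$ with $(T(j,k),T(j+1,k))\in H$ and $(T(j,k),T(j,k+1))\in V$ for all $j,k\ge0$. Given $\theta_0\in\Theta$, a tiling is \emph{recurrent} if $T(0,k)=\theta_0$ for infinitely many $k$. The existence of a recurrent tiling is $\Sigma^1_1$-complete \cite{Harel}, and hence lies outside the arithmetical hierarchy. The existence of a tiling that is periodic in both coordinates is undecidable \cite{GK}.

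\section{Nonblocking supervision under attacks}\label{se:problem}

An \emph{attack set} is a family $\cA=\{\alpha_1,\dots,\alpha_M\}$ of $M\ge1$ subsets of $\Delta$. Put $\beta_i:=\Delta\setminus\alpha_i$. Following \cite{WTH}, adversary $i$ can replace a log $u\in\Delta^*$ by any member of
\[
A_i(u):=\{y\in\Delta^*:\pi_{\beta_i}(y)=\pi_{\beta_i}(u)\}.
\]
A \emph{supervisor} is a map $f:\Delta^*\to\Gamma$. A \emph{strategy} of adversary $i$ is a map $\rho:L\to\Delta^*$ with $\rho(w)\in A_i(P(w))$ for all $w$. The \emph{closed-loop language} $L_{f,\rho}$ contains $\epsilon$, and
\[
w\sigma\in L_{f,\rho}\iff w\in L_{f,\rho},\quad w\sigma\in L,\quad \sigma\in f(\rho(w)).
\]
The union $L^{\max}_{f,i}$ and the intersection $L^{\min}_{f,i}$ of these languages, over all strategies of adversary $i$, are the maximal and minimal languages of \cite{WTH}. Say that $f$ \emph{enforces} $N$ if $L_{f,\rho}=N$ for all strategies of all adversaries.

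\begin{proposition}[{\cite[Theorems 1 and 2]{WTH}}]\label{pr:wth}
A nonempty prefix-closed language $N\subseteq L$ is enforced by some supervisor if and only if it is controllable and $(\pi_{\beta_i\cap\beta_j}\circ P)$-observable for all $i,j$. In that case it is enforced by
\begin{equation}\label{eq:fN}
f_N(y):=\Sigma_{uc}\cup\{\sigma: w\sigma\in N\text{ and }y\in A_i(P(w))\text{ for some }w,i\}.
\end{equation}
\end{proposition}

Note that $f_N$ is finite-state when $N$ is regular.

A \emph{specification} is a pair of nonempty prefix-closed languages $K_0\subseteq K\subseteq L$, given by deterministic finite automata. They describe the required behavior and the safe behavior. A prefix-closed language $N$ is \emph{admissible} if $K_0\subseteq N\subseteq K$ and every string of $N$ is a prefix of a string of $N\cap L_m$. A supervisor $f$ \emph{defeats} adversary $i$ if $L_{f,\rho}$ is admissible for every strategy $\rho$ of that adversary.

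Fix $\cA$ and put $\alpha_*:=\bigcup_i\alpha_i$. An \emph{instance} consists of a plant, its controllable events, an alphabet $\Delta\supseteq\alpha_*$, an observation map, and a specification. The symbols in $\Delta\setminus\alpha_*$ are called \emph{trusted}. We consider two problems.
\begin{description}
\item[Robust synthesis, $\RS(\cA)$.] Does some supervisor defeat every adversary?
\item[Exact synthesis, $\ES(\cA)$.] Does some supervisor enforce some admissible language?
\end{description}
When $K_0=K$ and all states are marked, both are the problem solved by Proposition~\ref{pr:wth}. That proposition suggests solving $\RS$ by removing the symbols of two adversaries at a time. The resulting test is neither necessary nor sufficient.

\begin{example}[Placing backups]\label{ex:backup}
Each of two data centers has two servers, exactly one of which is infected. The symbol $a$ is logged if and only if the first server of the first center is infected. The symbol $b$ plays the same role for the second center. Through controllable unobservable events, the supervisor must place one backup in each center. The task is complete if at least one backup is on a clean server. Let $\cA=\{\{a\},\{b\}\}$. The supervisor that believes both sensors defeats both adversaries. Yet no supervisor succeeds once $a$ and $b$ are removed.

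Now take a single center with three servers, exactly one of which is infected. The servers report an infection by the symbols $a$, $b$, and $c$, respectively, and one backup must be placed on a clean server. Let $\cA=\{\{a\},\{b\},\{c\}\}$. Any one sensor identifies a clean server, so the task can be completed after the removal of any two symbols. Under attack, however, the log may be empty whichever server is infected, so no supervisor defeats all three adversaries.
\end{example}

If $\alpha_i\subseteq\alpha_j$, every strategy of $i$ is a strategy of $j$. \emph{We therefore assume throughout that no member of $\cA$ contains another.} A \emph{fork} is a triple $(i,j,k)$ such that $\alpha_i\cup\alpha_j$ and $\alpha_i\cup\alpha_k$ are incomparable under inclusion. The \emph{height} of an attack set without forks is
\[
d:=\max_{1\le i\le M}\,\bigl|\{\alpha_i\cup\alpha_j:1\le j\le M\}\bigr| .
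\]
The next two theorems are the main results.

\begin{theorem}\label{th:robust}
Let $\cA$ be any fixed attack set.
\begin{enumerate}
\item If $\cA$ has no fork and has height $d$, then $\RS(\cA)$ is $d$-EXPTIME-complete. Every solvable instance has a finite-state solution, which can be computed.
\item If $\cA$ has a fork, then $\RS(\cA)$ is $\Sigma^1_1$-complete. The existence of a finite-state solution is also undecidable.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{th:exact}
Let $\cA$ be any fixed attack set.
\begin{enumerate}
\item If $\alpha_i\cup\alpha_j=\alpha_*$ for some $i,j$, then $\ES(\cA)$ is EXPTIME-complete. Every solvable instance has a finite-state solution, which can be computed.
\item Otherwise $\ES(\cA)$ is $\Sigma^1_1$-complete. The existence of a finite-state solution is also undecidable.
\end{enumerate}
\end{theorem}

All the lower bounds hold with $K_0=\{\epsilon\}$ and $K=L$. The undecidability proofs use one trusted symbol, and the other hardness proofs use two.

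\begin{corollary}\label{co:threshold}
Let $n\ge1$ sensors write disjoint nonempty sets of symbols, and let the adversary corrupt any $s$ of them. Then $\RS$ is EXPTIME-complete if $s\in\{0,n\}$, is $2$-EXPTIME-complete if $s=n-1\ge1$, and is undecidable if $1\le s\le n-2$. The problem $\ES$ is undecidable exactly when $0<2s<n$.
\end{corollary}

\begin{proof}
If $s\in\{0,n\}$ there is one adversary. If $s=n-1\ge1$, the unions $\alpha_i\cup\alpha_j$ for a given $i$ are $\alpha_i$ and $\alpha_*$. If $1\le s\le n-2$, take a set of $s$ sensors and exchange one of them for either of two outside sensors. This gives a fork. Finally, for $s\ge1$, two adversaries can cover $\alpha_*$ if and only if $2s\ge n$.
\end{proof}

\begin{example}[Height $M$]
Take vulnerable symbols $a_1,b_1,\dots,a_{M-1},b_{M-1}$. Let adversary $i<M$ control all of them except $a_1,\dots,a_{i-1},b_i$. Let adversary $M$ control all except $a_1,\dots,a_{M-1}$. For $i<j$, the vulnerable symbols outside $\alpha_i\cup\alpha_j$ are $a_1,\dots,a_{i-1}$. Hence there is no fork, the height is $M$, and $\RS$ is $M$-EXPTIME-complete.
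\end{example}

\begin{remark}[Old log entries]\label{re:append}
As in \cite{WTH}, the log $\rho(w\sigma)$ need not extend $\rho(w)$, and the supervisor is a function of the current log. Our lower bounds in Theorem~\ref{th:robust} use this feature of the model.

Theorem~\ref{th:exact} does not depend on it. Call $\rho$ \emph{append-only} if $\rho(w)$ is always a prefix of $\rho(w\sigma)$. Every $y\in A_i(P(w))$ equals $\rho(w)$ for some append-only $\rho$: use the shortest suitable prefixes of $y$ along $w$, and append the true outputs elsewhere. Suppose that $L_{f,\rho}=N$ for all append-only strategies. Then for $w\in N$, $w\sigma\in L$, and $y\in A_i(P(w))$, we have $\sigma\in f(y)$ if and only if $w\sigma\in N$. So $f$ enforces $N$.
\end{remark}

\section{Supervisor design for attack sets without forks}\label{se:design}

\begin{theorem}\label{th:upper}
If $\cA$ has no fork and has height $d$, then $\RS(\cA)$ is in $d$-EXPTIME, and a finite-state solution can be computed for every solvable instance.
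\end{theorem}

The proof describes a victory over adversary $i$ by a certificate on $\beta_i^*$, which leaves a set of control patterns available at each log. A supervisor exists when the certificates can be chosen so that these $M$ sets always intersect. The absence of forks allows tree automata to check this.

\subsection{Certificates}

Replace $G$ by its product with complete automata for $K_0$ and $K$. Then $x(w)$ determines whether $w\in K_0$ and whether $w\in K$. Call a pattern $\gamma$ \emph{legal at $x$} if it contains every event that leads from $x$ into $K_0$ and no event that leads from $x$ into $L\setminus K$. By induction on length, $K_0\subseteq L_{f,\rho}\subseteq K$ holds if and only if $f(\rho(w))$ is legal at $x(w)$ for all $w\in L_{f,\rho}$.

Let $\Lambda$ be the set of triples $\ell=(Y,E,D)$ with $Y\subseteq X$, $E\subseteq\Sigma$, and $D\subseteq Y\times E$, where $\xi$ is defined on $D$. One should think of $Y$ as the possible states, $E$ as the events that may be enabled, and $D$ as the transitions that make progress. Let $\Gamma(\ell)$ be the set of $\gamma\in\Gamma$ such that
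\begin{itemize}
\item $\gamma\subseteq E$, and $\gamma$ is legal at every $x\in Y$;
\item for every $x\in Y\setminus X_m$ there is $\sigma\in\gamma$ with $(x,\sigma)\in D$.
\end{itemize}

Fix $i$ and put $P_i:=\pi_{\beta_i}\circ P$. For $(x,z)\in X\times\beta_i^*$ write $(x,z)\cdot\sigma:=(\xi(x,\sigma),zP_i(\sigma))$ when this is defined. A \emph{certificate for $i$} is a tree $\tau:\beta_i^*\to\Lambda$, written $\tau(z)=(Y_z,E_z,D_z)$, with the following properties.
\begin{itemize}
\item[(C1)] $x_0\in Y_\epsilon$.
\item[(C2)] If $x\in Y_z$, $\sigma\in E_z$, and $(x,z)\cdot\sigma=(x',z')$, then $x'\in Y_{z'}$.
\item[(C3)] There is no infinite path of moves $(x,z)\to(x,z)\cdot\sigma$ with $(x,\sigma)\in D_z$.
\end{itemize}

The next lemma holds for every attack set.

\begin{lemma}\label{le:cert}
A supervisor $f$ defeats adversary $i$ if and only if there is a certificate $\tau$ for $i$ such that $f(y)\in\Gamma(\tau(\pi_{\beta_i}(y)))$ for all $y\in\Delta^*$.
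\end{lemma}

\begin{proof}
($\Leftarrow$) Let $\rho$ be a strategy of $i$. Then $f(\rho(w))\in\Gamma(\tau(P_i(w)))$ for all $w\in L$. By (C1) and (C2), every $w\in L_{f,\rho}$ satisfies $x(w)\in Y_{P_i(w)}$. Hence all the patterns applied are legal. If $x(w)$ is unmarked, then $f(\rho(w))$ contains an event $\sigma$ with $(x(w),\sigma)\in D_{P_i(w)}$, and $w\sigma\in L_{f,\rho}$. By (C3), repeating this step leads to a marked state.

($\Rightarrow$) For $z\in\beta_i^*$ define
\[
F_z:=\{f(y):\pi_{\beta_i}(y)=z\},\qquad
E_z:=\bigcup_{\gamma\in F_z}\gamma,\qquad
Y_z:=\{x(w):w\in L^{\max}_{f,i},\ P_i(w)=z\}.
\]
Then (C1) and (C2) hold. For any $w\in L^{\max}_{f,i}$, the adversary can choose the logs at the proper prefixes of $w$ so that $w$ occurs, and then produce any pattern of $F_{P_i(w)}$ at $w$. So every pattern in $F_z$ is legal at every state in $Y_z$.

Put $W_0:=X_m\times\beta_i^*$ and
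\[
W_{k+1}:=W_k\cup\{(x,z):\text{every }\gamma\in F_z\text{ contains some }\sigma\text{ with }(x,z)\cdot\sigma\in W_k\}.
\]
Let $W:=\bigcup_kW_k$. If $(x,z)\notin W$, then $x$ is unmarked. Moreover, since $F_z$ is finite, some $\gamma\in F_z$ contains no event leading from $(x,z)$ into $W$. If such a pair had $x\in Y_z$, the adversary could let it be reached and choose such patterns from then on. No marked state could follow, although $f$ defeats $i$. Hence $x\in Y_z$ implies $(x,z)\in W$.

The \emph{rank} of a pair in $W$ is the least $k$ such that it lies in $W_k$. Let $D_z$ consist of the pairs $(x,\sigma)\in Y_z\times E_z$ for which $(x,z)\cdot\sigma$ is defined and has smaller rank than $(x,z)$. Then (C3) holds and $F_z\subseteq\Gamma(Y_z,E_z,D_z)$.
\end{proof}

\subsection{Combining the certificates}

The following gluing lemma extends \cite[Lemma 1]{WTH}, which is the case $m=2$.

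\begin{lemma}\label{le:glue}
Let $\Delta_1,\dots,\Delta_m\subseteq\Delta$ contain $b$ and satisfy $\Delta_k\cap\Delta_l=b$ for $k\ne l$. If $y_1,\dots,y_m\in\Delta^*$ have the same projection onto $b$, then some $y\in\Delta^*$ satisfies $\pi_{\Delta_k}(y)=\pi_{\Delta_k}(y_k)$ for all $k$.
\end{lemma}

\begin{proof}
Let $z_1\cdots z_n$ be the common projection. Write $\pi_{\Delta_k}(y_k)=u_{k,0}z_1u_{k,1}\cdots z_nu_{k,n}$, where the $u_{k,h}$ are strings over $\Delta_k\setminus b$. Take $y=v_0z_1v_1\cdots z_nv_n$ with $v_h:=u_{1,h}\cdots u_{m,h}$.
\end{proof}

For the rest of this section $\cA$ has no fork. Then for each $i$ the sets $\beta_i\cap\beta_j$ form a chain. Order $\cT:=\{\beta_i\cap\beta_j:1\le i,j\le M\}$ by inclusion. For $b\in\cT$ put
\[
I(b):=\{i:b\subseteq\beta_i\},\qquad \Delta_b:=\bigcup_{i\in I(b)}\beta_i .
\]

\begin{lemma}\label{le:tree}
The order $\cT$ is a rooted tree with leaves $\beta_1,\dots,\beta_M$, and its longest branch has $d$ nodes. Distinct children $c,c'$ of a node $b$ satisfy $\Delta_c\cap\Delta_{c'}=b$.
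\end{lemma}

\begin{proof}
Suppose that $\beta_k\cap\beta_l\subseteq\beta_i$. Then $\beta_k\cap\beta_l=(\beta_i\cap\beta_k)\cap(\beta_i\cap\beta_l)$, which is one of these two comparable sets. So the elements of $\cT$ below $\beta_i$ are exactly the sets $\beta_i\cap\beta_j$. They form a chain with least element $\bigcap_j\beta_j$. Since no $\beta_i$ contains another, the first statement follows.

Let $i\in I(c)$ and $j\in I(c')$. The node $\beta_i\cap\beta_j$ contains $b$. If it were larger than $b$, it would contain a child of $b$. That child would be comparable with both $c$ and $c'$, and so equal to both. Hence $\beta_i\cap\beta_j=b$.
\end{proof}

Let $\cJ$ be the collection of all intersections of at most $M$ sets $\Gamma(\ell)$ with $\ell\in\Lambda$. For $b\in\cT$, call a tree $\lambda:b^*\to2^{\cJ}$ \emph{$b$-feasible} if there are certificates $\tau_i$ for the adversaries $i\in I(b)$ such that
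\begin{equation}\label{eq:J}
J_b(y):=\bigcap_{i\in I(b)}\Gamma\bigl(\tau_i(\pi_{\beta_i}(y))\bigr)\ \in\ \lambda(\pi_b(y))\qquad\text{for all }y\in\Delta^*.
\end{equation}
By Lemma~\ref{le:cert}, the instance is solvable if and only if the constant tree with label $\cJ\setminus\{\emptyset\}$ is feasible at the root $b_0$ of $\cT$. Any choice of $f(y)\in J_{b_0}(y)$ is then a solution.

\begin{lemma}\label{le:rec}
Let $b$ be a node of $\cT$ that is not a leaf. A tree $\lambda$ is $b$-feasible if and only if there are trees $\lambda_c:b^*\to2^{\cJ}$, one for each child $c$ of $b$, such that
\begin{itemize}
\item[(a)] for each child $c$, the tree $\lambda_c\circ\pi_b:c^*\to2^{\cJ}$ is $c$-feasible;
\item[(b)] for each $z\in b^*$ and each choice of sets $Z_c\in\lambda_c(z)$, we have $\bigcap_cZ_c\in\lambda(z)$.
\end{itemize}
\end{lemma}

\begin{proof}
The sets $I(c)$ partition $I(b)$, so $J_b(y)=\bigcap_cJ_c(y)$ for any choice of certificates.

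($\Leftarrow$) Take the certificates provided by (a). Then $J_c(y)\in\lambda_c(\pi_b(y))$ for every $c$, and (b) gives \eqref{eq:J}.

($\Rightarrow$) Take certificates satisfying \eqref{eq:J} and put $\lambda_c(z):=\{J_c(y):\pi_b(y)=z\}$. Then (a) holds. For (b), let $Z_c=J_c(y_c)$ with $\pi_b(y_c)=z$. Lemmas~\ref{le:glue} and~\ref{le:tree} give a string $y$ with $\pi_{\Delta_c}(y)=\pi_{\Delta_c}(y_c)$ for every $c$. Since $J_c(y)$ depends only on $\pi_{\Delta_c}(y)$, we get $\bigcap_cZ_c=J_b(y)\in\lambda(z)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Let $n$ be the size of the instance. By adding an unused trusted symbol, we may assume that $b_0\neq\emptyset$. For each $b\in\cT$ we construct an alternating automaton $\cB_b$ on trees over $b^*$. The first components of the trees it accepts will be exactly the $b$-feasible trees.

At a leaf $\beta_i$, the automaton reads pairs $(\lambda,\tau)$. It checks that $\tau$ is a certificate and that $\Gamma(\tau(z))\in\lambda(z)$ for all $z$. One state visits every node, performs the latter check, and launches the other states. For each $x\in X$, one state tests whether $x\in Y_z$; these states serve for (C1) and (C2). For each $x\in X$, one further state of odd priority follows all the moves in (C3). A plant event $\sigma$ corresponds to the direction $P_i(\sigma)$, which may be $\epsilon$. There are $O(|X|)$ states in all.

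At any other node $b$, the automaton reads $(\lambda,(\lambda_c)_c)$ and checks the conditions of Lemma~\ref{le:rec}. Condition (b) needs one state. For (a), apply (T1) to $\cB_c$ to obtain an automaton for the $c$-feasible trees, and replace each direction in $c\setminus b$ by $\epsilon$. The acceptance game of the new automaton on $\lambda_c$ has the same unfolding as that of the old automaton on $\lambda_c\circ\pi_b$. So the new automaton checks (a). This is the narrowing operation of \cite{KV}, applied to erased symbols.

If the longest path from $b$ to a leaf has $h$ nodes, then $\cB_b$ has $\exp_{h-1}(n^{O(1)})$ states. At the root we fix $\lambda$ to be the constant $\cJ\setminus\{\emptyset\}$ and test emptiness. Since $M$ is fixed, $\Lambda$ and $\cJ$ have exponential size, and all label sets have at most doubly exponential size. By (T1), the procedure takes time $\exp_d(n^{O(1)})$ when $d\ge2$. When $d=1$ the root is a leaf and only the labels in $\Lambda$ are read, so the same bound holds.

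It remains to extract a supervisor. Suppose that we have a finite-state $b$-feasible tree $\lambda$, as we do at the root of a solvable instance. Run $\cB_b$ in parallel with the machine for $\lambda$ and apply (T2). At a leaf this yields a finite-state certificate. At any other node it yields finite-state trees $\lambda_c$, and we continue with the finite-state $c$-feasible trees $\lambda_c\circ\pi_b$. By the proof of Lemma~\ref{le:rec}, the resulting certificates satisfy $J_{b_0}(y)\ne\emptyset$ for all $y$. Let $f(y)$ be the first element of $J_{b_0}(y)$ in a fixed ordering of $\Gamma$. This is a finite-state solution.
\end{proof}

\section{Lower bounds for robust synthesis}\label{se:lower}

\begin{theorem}\label{th:lower}
If $\cA$ has a fork, then $\RS(\cA)$ is $\Sigma^1_1$-hard and the existence of a finite-state solution is undecidable. If $\cA$ has no fork and has height $d$, then $\RS(\cA)$ is $d$-EXPTIME-hard.
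\end{theorem}

In all our lower-bound constructions $K_0=\{\epsilon\}$ and $K=L$, so that admissible means nonblocking. The symbol $\#$ is trusted. Events are uncontrollable, and states unmarked, unless we say otherwise. An event produces no output unless it is said to \emph{emit} a symbol. The \emph{dead state} is unmarked and has no outgoing transition.

\subsection{A separate plant for each adversary}

In $\RS$ all adversaries act on the same plant. The first step removes this restriction.

\begin{lemma}\label{le:separate}
Let $G_1,\dots,G_M$ be plants with the same events, controllable events, and observation map. For fixed $\cA$, one can construct in polynomial time a plant $G$ for which the following are equivalent.
\begin{itemize}
\item[(i)] Some supervisor defeats every adversary on $G$.
\item[(ii)] There is a single supervisor that, for every $k$, defeats adversary $k$ on $G_k$.
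\end{itemize}
The equivalence also holds for finite-state supervisors.
\end{lemma}

\begin{proof}
For each ordered pair $(k,l)$ with $k\ne l$, choose $s_{kl}\in\alpha_k\setminus\alpha_l$. The plant $G$ starts with $t:=M(M-1)$ tests, one for each pair, in a fixed order. In test $(k,l)$ it chooses a secret bit, emits $s_{kl}$ if the bit is $1$, and then emits $\#$. It then enters a state whose only transitions are two new controllable events $g_0,g_1$. The event that occurs is a guess of the bit, and $G$ records whether the guess is right.

Call $k$ a \emph{suspect} if the guesses in all tests $(k,l)$ were wrong. After the tests, $G$ emits another $\#$ and enters a marked state. From there it can move silently to the initial state of $G_k$ for every suspect $k$.

Suppose that $f'$ satisfies (ii). The number of symbols $\#$ in the log tells the supervisor which test is in progress. In test $(k,l)$, let $f$ enable only the guess $g_1$ if the block ended by the last $\#$ contains $s_{kl}$, and only $g_0$ otherwise. After the tests, let $f$ apply $f'$ to the part of the log following the $(t+1)$st $\#$. The tests never block. Adversary $l$ cannot alter $s_{kl}$, so under this adversary no $k\ne l$ becomes a suspect. Thus only $G_l$ can be entered, and there $f'$ defeats $l$.

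Conversely, suppose that $f$ satisfies (i). Consider the runs without corruption in which all secret bits are $0$. Since they do not block, $f(\#^h)$ contains a guess for each $h=1,\dots,t$. Fix one such guess for each test. Given $k$, consider the run with these guesses in which the secret bit is opposite to the guess in all tests $(k,l)$, and is $0$ in the other tests. Apart from $\#$, this run emits only symbols of $\alpha_k$. By erasing them, adversary $k$ makes the run occur, and $k$ becomes a suspect. Inside $G_k$ this adversary can present $\#^{t+1}y$ for any corruption $y$ of the output of $G_k$ available to it. Hence $y\mapsto f(\#^{t+1}y)$, restricted to the events of $G_k$, defeats $k$ on $G_k$. This supervisor does not depend on $k$.

Both constructions preserve the finite-state property.
\end{proof}

\subsection{Turning the supervisor into a team}

A \emph{team game} has players $1,\dots,m$, inputs $e\in\{0,\dots,r\}^{m+1}$, and a finite set $U$ of answers. Player $p$ sees the coordinates in a set $S_p\subseteq\{1,\dots,m\}$, so coordinate $m+1$ is hidden from everyone. The \emph{referee} is a finite automaton with an initial state, a set of marked states, and a nonempty set of permitted inputs at each state.

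In each round a permitted input is chosen and each player gives an answer. The referee then updates its state deterministically from the input and the answers. A strategy of player $p$ determines the answer from the coordinates in $S_p$ of all inputs so far, including the current one. A profile of strategies \emph{wins} if every finite play that follows it extends to a finite play that follows it and ends in a marked state.

\begin{proposition}\label{pr:team}
Fix $m$ and $S_1,\dots,S_m$. Suppose that there are adversaries $i,j_1,\dots,j_m$ and distinct symbols $\delta_1,\dots,\delta_m$, other than $\#$, such that
\begin{equation}\label{eq:views}
\delta_l\notin\alpha_i\cup\alpha_{j_p}\iff l\in S_p\qquad(1\le l,p\le m).
\end{equation}
Then the existence of a winning profile reduces in polynomial time to $\RS(\cA)$. A finite-state winning profile yields a finite-state solution. A finite-state solution yields a winning profile whose answers along plays are a finite-state function of the inputs.
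\end{proposition}

The proof uses the following gadget. The \emph{query} $p$ has controllable events $\sigma_{p,u}$, $u\in U$, which produce no output. At its entry state these are the only transitions, and $\sigma_{p,u}$ leads to a state $q_u$. From $q_u$, every $\sigma_{p,u'}$ with $u'\ne u$ leads to the dead state, while an uncontrollable event leaves the gadget with answer $u$.

\begin{proof}[Proof of Proposition~\ref{pr:team}]
We define plants $G_1,\dots,G_M$ and apply Lemma~\ref{le:separate}. In each round, $G_i$ chooses a permitted input $e$, emits
\[
\delta_1^{e_1}\cdots\delta_m^{e_m}\#,
\]
poses the queries $1,\dots,m$, and updates the state of the referee. Its state between rounds is marked if and only if the referee's state is marked. For $k\neq i$, the plant $G_k$ works in the same way with three changes: all inputs are permitted, only the queries $p$ with $j_p=k$ are posed, and the state between rounds is always marked. For a sequence $\be$ of inputs, let $o(\be)$ be the string emitted.

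Suppose that the team has a winning profile. To answer query $p$, the supervisor counts the symbols $\delta_l$, $l\in S_p$, in each block ended by $\#$. It applies the strategy of player $p$ to these counts and enables only the resulting answer. Query $p$ occurs only in $G_i$ and $G_{j_p}$. By \eqref{eq:views}, adversaries $i$ and $j_p$ cannot alter these counts. So adversary $k$ has no influence on the closed loop of $G_k$. This closed loop is clearly nonblocking for $k\ne i$, and it is nonblocking for $k=i$ because the profile wins.

Conversely, suppose that $f$ defeats each adversary $k$ on $G_k$. Let $w\in L^{\max}_{f,k}$ reach the entry of query $p$ in $G_k$ after the inputs $\be$. Every log in $A_k(o(\be))$ enables some answer, since otherwise the adversary could block at $w$. No two logs $y,y'$ in this set, equal or not, enable different answers $u,u'$. Otherwise the adversary could present $y$ at $w$ and $y'$ at $w\sigma_{p,u}$, making the dead state reachable. Therefore
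\begin{equation}\label{eq:unique}
\text{all logs in $A_k(o(\be))$ enable the same single answer $u_p(\be)$ to query $p$.}
\end{equation}
This is the answer enabled by $f(o(\be))$, so it does not depend on $k$. It follows that the closed loop of $G_i$ consists of the plays with answers $u_p(\be)$. It also follows that for $k\neq i$ every input sequence occurs in the closed loop of $G_k$.

Let $\be$ and $\be'$ occur in the closed loop of $G_i$ and look the same to player $p$. By \eqref{eq:views}, $o(\be)$ and $o(\be')$ have the same projection onto $\beta_i\cap\beta_{j_p}$. Lemma~\ref{le:glue} gives a log in
\[
A_i(o(\be))\cap A_{j_p}(o(\be')).
\]
Apply \eqref{eq:unique} to $\be$ in $G_i$ and to $\be'$ in $G_{j_p}$. This gives $u_p(\be)=u_p(\be')$. Hence $u_p$ extends to a strategy of player $p$. The resulting profile wins because the closed loop of $G_i$ is nonblocking. The statements about finite-state solutions follow from the two constructions.
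\end{proof}

\subsection{Two families of team games}

The next two lemmas adapt arguments of Pnueli and Rosner \cite{PnR} and of Peterson and Reif \cite{PR}. We give proofs because our winning condition differs from theirs.

\begin{lemma}\label{le:forked}
For $m=2$, $S_1=\{1\}$, and $S_2=\{2\}$, the existence of a winning profile is $\Sigma^1_1$-hard.
\end{lemma}

\begin{proof}
Given a tile system and a tile $\theta_0$, let $U:=\Theta$. The referee permits the input sequences in which players $1$ and $2$ see prefixes of $0^j1^\omega$ and $0^{j'}1^\omega$, where $j'\in\{j,j+1\}$. The hidden coordinate is $0$. A player is \emph{active} when its current input is $1$. The referee checks the following conditions on the answers of active players.
\begin{itemize}
\item Consecutive answers of player $1$ form a pair in $V$.
\item If $j'=j$, the two players give equal answers.
\item If $j'=j+1$, the previous answer of player $1$ and the current answer of player $2$ form a pair in $H$.
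\end{itemize}
A violation leads to an unmarked absorbing state. Every other state is marked, except when $j=0$ and the last answer of player $1$ is not $\theta_0$.

If $T$ is a recurrent tiling, the players win by answering $T(j,k)$ on $0^j1^{k+1}$. Conversely, given a winning profile, let $T(j,k)$ be the answer of player $1$ on $0^j1^{k+1}$. By the second check, player $2$ gives the same answer on this sequence. The other two checks then show that $T$ is a tiling. The marking for $j=0$ shows that it is recurrent.
\end{proof}

\begin{lemma}\label{le:nested}
For $m=d\ge1$ and $S_p=\{1,\dots,p\}$, the existence of a winning profile is $d$-EXPTIME-hard.
\end{lemma}

\begin{proof}
We use games with $S_p=\{1,\dots,p\}$ in which all states are marked except one absorbing \emph{losing} state. A profile wins if and only if it never reaches that state. Consider families of such games, indexed by words $v$ of length $n$, with fixed sets of inputs and answers. A family \emph{has space $s(n)$} if the referee's states are strings of length $O(s(n))$ and its rules are computable from $v$ in space $O(s(n))$.

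A language in $d$-EXPTIME is accepted by an alternating Turing machine that halts on all branches and uses space $\exp_{d-1}(n^\kappa)$ for some $\kappa$ \cite{CKS}. This machine defines a one-player family of the same space. The first input coordinate makes the universal choices, the player makes the existential ones, and the hidden coordinate is unused. The player wins if and only if $v$ is accepted.

We now transform a family with $m$ players and space $s=\exp_h(n^\kappa)$, $h\ge0$, into an equivalent family with $m+1$ players and space $\log s$. We may assume that the old referee permits all inputs, by sending forbidden inputs to a marked absorbing state. Take a deterministic one-tape machine that, started on $v$, simulates the old referee within $Cs$ cells for a constant $C$. It receives an input and the $m$ answers whenever it enters a special reading state, and it rejects if the losing state is reached. Using a clock, we arrange that the reading times depend only on $v$.

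In the new game, player $m+1$ announces the successive configurations of this machine, one cell per round. After each configuration in the reading state, one round of the old game is played. In that round the coordinates $1,\dots,m+1$ of the input are unrestricted, and the referee stores them with the answers of players $1,\dots,m$. In all other rounds these coordinates are $0$.

The referee checks the first configuration directly. Once in a play, the new hidden coordinate may select a cell of a configuration. The referee stores its position and the contents of the cell and its neighbors, and checks the cell at that position in the next configuration. The team loses if a check fails or a rejecting configuration is announced. This referee has space $\log s$.

No player sees the selection. A winning profile therefore announces only correct configurations, since a first error would be caught by some selection. The rounds of the old game then occur at fixed times, and players $1,\dots,m$ learn exactly what they learn in the old game. So they win the old game. Conversely, suppose that they have a winning profile in the old game. Player $m+1$ sees all the old coordinates, and can therefore compute their answers and the correct configurations. So the team wins the new game.

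Apply the transformation $d$ times. In the first application the old hidden coordinate is unused, so the two players see the same information and can be merged. We end with $d$ players and space $\log n$. This referee can be written out in polynomial time.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Let $(i,j_1,j_2)$ be a fork. Choose
\[
\delta_1\in\alpha_{j_2}\setminus(\alpha_i\cup\alpha_{j_1}),\qquad
\delta_2\in\alpha_{j_1}\setminus(\alpha_i\cup\alpha_{j_2}).
\]
Then \eqref{eq:views} holds with $S_1=\{1\}$ and $S_2=\{2\}$. Proposition~\ref{pr:team} and Lemma~\ref{le:forked} give $\Sigma^1_1$-hardness.

For finite-state solutions, use the game of Lemma~\ref{le:forked} with all states marked except the one that records a violation. A periodic tiling gives a finite-state winning profile, and hence a finite-state solution. Conversely, a finite-state solution gives a tiling $T$ such that a finite automaton computes $T(j,k)$ from $0^j1^{k+1}$. The powers of a map on a finite set are eventually periodic. So there is $q\ge1$ with $T(j+q,k)=T(j,k)=T(j,k+q)$ for all large $j,k$, and a translate of $T$ is periodic. Thus a finite-state solution exists if and only if a periodic tiling does.

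Now let $\cA$ have no fork and height $d$. Choose $i,j_1,\dots,j_d$ so that the sets $b_p:=\beta_i\cap\beta_{j_p}$ satisfy $b_1\subsetneq\dots\subsetneq b_d$. Let $\delta_1$ be a trusted symbol other than $\#$, and choose $\delta_p\in b_p\setminus b_{p-1}$ for $p\ge2$. Then \eqref{eq:views} holds with $S_p=\{1,\dots,p\}$, and Proposition~\ref{pr:team} and Lemma~\ref{le:nested} apply.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:robust}]
After Theorems~\ref{th:upper} and~\ref{th:lower}, only membership in $\Sigma^1_1$ remains. By Lemma~\ref{le:cert}, solvability asserts the existence of a supervisor and $M$ certificates. The moves in (C3) form a finitely branching graph. By K\"onig's lemma, (C3) says that the paths from each vertex have bounded length. So all the conditions on the supervisor and the certificates are arithmetical.
\end{proof}

\section{Existence of enforceable nonblocking languages}\label{se:exact}

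The reduction above lets the adversary influence the guesses, so it does not apply to $\ES$. Indeed, the two classifications differ. For $2$ corrupted sensors out of $4$, Corollary~\ref{co:threshold} states that $\ES$ is decidable and $\RS$ is not.

\begin{proof}[Proof of Theorem~\ref{th:exact}]
\emph{Part 1.} Let $b:=\Delta\setminus\alpha_*$. By hypothesis, $\pi_b\circ P$ is the coarsest of the observation maps in Proposition~\ref{pr:wth}. So $\ES(\cA)$ and $\ES(\{\alpha_*\})$ have the same solvable instances. A solution of $\ES(\{\alpha_*\})$ solves $\RS(\{\alpha_*\})$. Conversely, let $f$ solve $\RS(\{\alpha_*\})$. The map $\rho:=\pi_b\circ P$ is a strategy, so $L_{f,\rho}$ is admissible. The supervisor $f\circ\pi_b$ enforces this language under $\cA$, and it is finite-state if $f$ is. Now apply Theorem~\ref{th:robust} with $d=1$.

\medskip

\emph{Part 2.} Proposition~\ref{pr:wth} shows that $\ES(\cA)$ is in $\Sigma^1_1$. For hardness, choose a minimal set $B\subseteq\alpha_*$ that is contained in no union of two members of $\cA$. Choose $a\in B$, and let $v$ be a word listing $B\setminus\{a\}$. Let $o_j$ be the concatenation of the first $j$ terms of the sequence $v,a,v,a,\dots$. Call two strings \emph{confusable} if they become equal when the symbols of some two adversaries, possibly the same, are removed. We claim that
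\begin{equation}\label{eq:path}
o_j\#^k\text{ and }o_{j'}\#^{k'}\text{ are confusable}\iff k=k'\text{ and }|j-j'|\le1 .
\end{equation}
Indeed, some adversary controls $a$. By minimality, some two adversaries together control all symbols of $v$. This gives the implication from right to left. Conversely, any two adversaries leave intact both $\#$ and some symbol of $B$. That symbol occurs $\lfloor j/2\rfloor$ times in $o_j$ if it is $a$, and $\lceil j/2\rceil$ times otherwise.

Given a tile system and a tile $\theta_0$, construct the following plant. It first emits $o_j$ for an arbitrary $j\ge0$, which we call the \emph{column}. It remembers only $j\bmod 6$ and whether $j=0$. It then runs rounds $k=0,1,\dots$. In each round it emits $\#$, poses query $(j-1)\bmod3$ if $j\ge1$, and poses query $j\bmod3$. These are the gadgets of Section~\ref{se:lower}, with answer set $H$.

The \emph{tile} of the round is the first component of the answer to query $j\bmod3$. The plant checks two conditions, and moves to the dead state if either fails.
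\begin{itemize}
\item If $j\ge1$, the tile equals the second component of the answer to query $(j-1)\bmod3$.
\item If $k\ge1$, the tiles of rounds $k-1$ and $k$ form a pair in $V$.
\end{itemize}
The state at the end of a round is marked, unless $j=0$ and the tile is not $\theta_0$.

Suppose that an admissible language $N$ is enforced. Each query reached in $N$ has an answer in $N$, since $N$ is nonblocking. The answer is unique, since otherwise observability would put a string leading to the dead state in $N$. By controllability, every round of every column is reached. Let $T(j,k)$ be the tile in round $k$ of column $j$. By \eqref{eq:path} and Proposition~\ref{pr:wth}, query $j\bmod3$ receives the same answer in round $k$ of columns $j$ and $j+1$. By the first check, this answer is $(T(j,k),T(j+1,k))$, which therefore lies in $H$. The second check and the marking show that $T$ is a recurrent tiling.

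Conversely, let $T$ be a recurrent tiling. In round $k$ of column $j$, answer query $l\bmod3$, where $l\in\{j-1,j\}$ and $l\geq0$, by $(T(l,k),T(l+1,k))$. Let $N$ be the set of plant strings that use no other controllable events. It is controllable and admissible. Suppose that two strings of $N$ have confusable outputs and that the same controllable event is defined after both. By \eqref{eq:path}, they lie in the same round of columns that differ by at most $1$. The corresponding indices $l,l'$ differ by at most $2$ and agree modulo $3$, so $l=l'$. The event is therefore allowed after both strings or after neither. By Proposition~\ref{pr:wth}, some supervisor enforces $N$. This proves $\Sigma^1_1$-hardness.

Finally, modify the plant by marking the end of every round. A periodic tiling gives a regular language $N$, which is enforced by the finite-state supervisor \eqref{eq:fN}. Conversely, a finite-state solution computes $T(j,k)$ from $o_j\#^{k+1}$. As in the proof of Theorem~\ref{th:lower}, a translate of $T$ is then periodic. So the existence of a finite-state solution is undecidable.
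\end{proof}

\section{Conclusion}

We classified robust and exact nonblocking synthesis for every fixed set of output-symbol attacks, with trusted symbols allowed in the instances. Robust synthesis is decidable precisely in the absence of forks, and the height of the attack set gives its complexity. Exact synthesis is decidable precisely when two adversaries cover all vulnerable symbols. For a corrupted minority of redundant sensors, a given language can be tested and enforced by the results of \cite{WTH}, but no algorithm decides whether a suitable language exists.

Complete methods for attack sets with forks must therefore restrict the plant or change the model. It would be useful to identify classes of plants that arise from attack graphs and admit such methods. We have also not classified instances without trusted symbols, or attacks that substitute one symbol for another.

\end{document}
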